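# Timely Requesting in Decentralized F-RANs: A Short Proof and a Correction of the Optimal Oblivious Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information in a fog radio access network with two users, two caches and two content providers, under oblivious stationary randomized policies with total request rate $0<b\le2$ and total command rate $0<r<2$. The main theorem of Chen, Li and Yang for these policies asserts that it is optimal to give the providers equal rates, using one cache when $b$ is below a threshold and both caches evenly when $b$ is above it. We first obtain the users' average age in closed form from four linear equations. This gives a short proof of the assertion, with an explicit threshold, among policies whose two providers do not lie on opposite sides of an explicit routing curve. Without this restriction the assertion is false for every $0<r<2$. We then prove the corrected statement over all oblivious stationary randomized policies. It has two thresholds, and between them it is optimal to use one cache for one provider and both caches for the other.

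## I. Introduction

In a fog radio access network (F-RAN), content users (CUs) reach content providers (CPs) through caches called enhanced remote radio heads (eRRHs). An eRRH answers a request either with its stored packet or with a new one commanded from the CP. Freshness at the CUs is measured by the age of information (AoI).

For two nodes of each kind, Chen, Li and Yang [1, Theorem 3] describe the optimal oblivious stationary randomized (OSR) policy by a single threshold on the request rate. A proof has to deal with two difficulties:

(i) *Minima of ages.* A CU keeps the fresher of two packets, so its age recursion contains minima of dependent variables.

(ii) *Joint choice of rates and routes.* The best routing for a CP depends on the rates assigned to that CP.

The first difficulty disappears when the minima themselves are taken as the unknowns. The second makes the theorem false as stated, so it has no proof at full strength. We give a short proof of the part that is true and determine what replaces the rest.

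### A. Related Work

*1) AoI in multi-hop networks.* Selen et al. [2] study slotted age recursions with minima. Yates [3] computes average version ages in Poisson gossip networks from linear equations for the minimum age over each subset of nodes. Our Theorem 1 adapts his idea to slotted, request-driven updates. Maranzatto and Michelen [4] give a related description by time reversal.

*2) AoI in cache updating systems.* Kaswan, Bastopcu and Ulukus [5] compute the binary freshness of a user served by parallel relays and show that consolidating rates improves it. Bastopcu, Buyukates and Ulukus [6] simplify the derivation of the two-relay formula by the subset method. Zhuang, Yang and Chen [7] study adaptive requests in the model of [1] using bandit algorithms.

The closest work is [1], and we know of no other proof or correction of its Theorem 3. The model and the plan of optimizing routes before rates come from there. Our argument differs in three ways. (i) It uses the exact average age, so it needs no induction on time and no comparison processes. (ii) It settles the routing by evaluating one quadratic polynomial. (iii) It retains the case in which the two CPs prefer different routings, which is wrongly excluded in [1, Appendix D, Step 4]. No result of [1] is used.

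### B. Contributions

All four theorems concern OSR policies with two CUs, two eRRHs and two CPs. Theorem 1 gives the average AoI of the CUs. Theorem 2 proves the one-threshold statement among policies that are not *mixed* in the sense of Definition 2. Theorem 3 shows that the unrestricted statement fails for every total command rate $0<r<2$. Theorem 4 is the corrected statement over all OSR policies.

Section II states the model. Section III presents the results, with two proofs deferred to the appendices. Section IV gives a numerical counterexample, and Section V concludes.

## II. System Model

Time is slotted. In each slot and for each CP $k\in\{1,2\}$, a CU sends at most one request, addressed to one of the two eRRHs. An eRRH that receives at least one request for CP $k$ makes a single decision whether to command a new packet. If it does, we say that it is *refreshed*.

### A. Age of Information

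Let $g_{nk}(t)$ and $h_{mk}(t)$ be the ages of CP $k$ at eRRH $n$ and at CU $m$, all equal to $1$ at $t=0$. A refresh in slot $t$ sets $g_{nk}(t+1)=1$. Otherwise $g_{nk}(t+1)=g_{nk}(t)+1$. At the CU,

$$
h_{mk}(t+1)=\begin{cases}\min\{h_{mk}(t)+1,\ g_{nk}(t+1)\}&\text{if it asks eRRH } n,\\ h_{mk}(t)+1&\text{if it sends no request.}\end{cases}\tag{1}
$$

The average AoI of the CUs is

$$
J_c=\lim_{T\to\infty}\frac1{4T}\sum_{t=1}^T\sum_{m,k}\mathbb E[h_{mk}(t)].\tag{2}
$$

### B. Stationary Randomized Policies

**Definition 1** ([1]). Under an OSR policy, each CU asks eRRH $n$ for CP $k$ with probability $b_k^{(n)}$, where $b_k=b_k^{(1)}+b_k^{(2)}\le1$. An eRRH that is asked for CP $k$ commands a new packet with probability $r_k\le 1$. Decisions at different nodes or in different slots use independent randomness.

The convention $r_1\ge r_2$ of [1] only labels the CPs, and we drop it.

### C. Optimization Problem

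Fix $b=b_1+b_2\in(0,2]$ and $r=r_1+r_2\in(0,2)$, and minimize $J_c$. The other totals are trivial: if $b=0$ or $r=0$ every policy has infinite cost, and if $r=2$ then $J_c=\frac12(1/b_1+1/b_2)$ for every routing. The two candidates in [1] are

$$
\begin{aligned}
\pi_0&:\ (b_k^{(1)},b_k^{(2)},r_k)=(b/2,\ 0,\ r/2)&&\text{(consolidate)},\\
\pi_1&:\ (b_k^{(1)},b_k^{(2)},r_k)=(b/4,\ b/4,\ r/2)&&\text{(split)},
\end{aligned}\tag{3}
$$

for $k=1,2$. Theorem 3 of [1] asserts that $\pi_0$ is optimal for $b$ up to some threshold depending on $r$, and that $\pi_1$ is optimal above it.

## III. Optimal OSR Policies

We first compute $J_c$. We then optimize the routing for each CP, and finally divide the rates between the CPs.

### A. Closed Form of $J_c$

Fix a CP $k$ and write $x=b_k^{(1)}$, $y=b_k^{(2)}$, $s=x+y$, $p=xy$ and $\rho=r_k$. The average age is infinite if $s\rho=0$, so we take $(s,\rho)\in(0,1]^2$. Put

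$$
\sigma=1-s,\qquad c=2-s,\qquad q=1-\rho,\qquad u=\rho c,\qquad U=1+u,\tag{4}
$$

and define three affine functions of $p$:

$$
Q=us+2\rho qp,\qquad W=s^2-2(1-u)p,\qquad D=us^2+(1-u)^2p.\tag{5}
$$

**Theorem 1.** *For either CU,*

$$
\lim_{t\to\infty}\mathbb E[h_{mk}(t)]=\frac{1+qF}{s},\qquad F=\frac{QW+qp\,(Us-\rho W)}{QD}.\tag{6}
$$

*Hence $J_c$ is the mean of (6) over the two CPs.*

*Proof.* Drop the indices $m,k$. For $S\subseteq\{1,2\}$, let $Y_S(t)$ be the minimum of $h(t)$ and the ages $g_n(t)$ with $n\in S$, and let $v_S(t)=\mathbb E[Y_S(t)]$. Let $S'$ be $S$ together with the eRRH, if any, that the CU asks in slot $t$. By (1), $Y_S(t+1)=1$ if some member of $S'$ is refreshed, and $Y_S(t+1)=Y_{S'}(t)+1$ otherwise.

The other CU triggers a refresh of eRRH 1 with probability $\rho x$, and of eRRH 2 with probability $\rho y$. At least one eRRH is refreshed with probability $\rho x(2-x)+\rho y(2-y)-2\rho^2xy=Q$. Therefore

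$$
\begin{aligned}
v_\emptyset(t+1)&=1+\sigma v_\emptyset(t)+qx\,v_1(t)+qy\,v_2(t),\\
v_1(t+1)&=1+[\sigma(1-\rho x)+qx]\,v_1(t)+qy(1-\rho x)\,v_{12}(t),\\
v_2(t+1)&=1+[\sigma(1-\rho y)+qy]\,v_2(t)+qx(1-\rho y)\,v_{12}(t),\\
v_{12}(t+1)&=1+(1-Q)\,v_{12}(t).
\end{aligned}\tag{7}
$$

This system is triangular with diagonal entries in $[0,1)$, so it converges. With $D_1=y+ux$ and $D_2=x+uy$, the limits are $v_{12}=1/Q$ and

$$
v_1=\frac{Q+qy(1-\rho x)}{QD_1},\qquad v_2=\frac{Q+qx(1-\rho y)}{QD_2},\qquad v_\emptyset=\frac{1+q(xv_1+yv_2)}{s}.
$$

Since $D_1D_2=D$, $D_1+D_2=Us$ and $xD_2+yD_1=W$, we have $xv_1+yv_2=F$. ∎

### B. Optimal OSR Strategy

Let $A_0(s,\rho)$ and $A_1(s,\rho)$ be the ages (6) for the routings $(s,0)$ and $(s/2,s/2)$. Put

$$
E=c+\frac{qs}2=2-\frac{s(1+\rho)}2 .
$$

The first routing has $F=1/u$. The second has $Q=\rho sE$ and $D_1=sU/2$, so $\rho F=\rho sv_1=(\rho E+U-\rho)/(EU)$. Thus

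$$
A_i=\frac1s+\frac{q}{\rho s}\,G_i,\qquad G_0=\frac1c,\qquad G_1=1-\Big(1-\frac1E\Big)\Big(1-\frac\rho U\Big).\tag{8}
$$

Subtraction gives $G_1-G_0=(\rho\sigma c-qs/2)/(cEU)$, that is,

$$
\Delta:=A_1-A_0=\frac{q}{EU}\,X,\qquad X(s,\rho):=\frac{\sigma}{s}-\frac{q}{2\rho c}.\tag{9}
$$

The function $X$ is strictly decreasing in $s$ and strictly increasing in $\rho$. Let $\mathcal C_0=\{X\ge0\}$ and $\mathcal C_1=\{X\le0\}$, as subsets of $(0,1]^2$. The equation $X=0$ reads $2\rho s^2-(1+5\rho)s+4\rho=0$. Hence $X(b/2,r/2)$ has the sign of $w(r)-b$, where

$$
w(r)=\frac{16r}{2+5r+\sqrt{4+20r-7r^2}}\in(0,2).\tag{10}
$$

**Lemma 1.** *For fixed $(s,\rho)\in\mathcal C_i$, the minimum of the age (6) over all routings is $A_i(s,\rho)$.*

*Proof.* If $q=0$, every routing gives $1/s$. Let $q>0$. By (9), it suffices to show that $F$ has no minimizer $p^*$ in the interior of $[0,s^2/4]$.

Suppose it has one, and let $N$ be the numerator of $F$ in (6). The polynomial $N-F(p^*)QD$ has degree at most two in $p$, vanishes at $p^*$, and is nonnegative near $p^*$. It is therefore nonnegative on the whole real line. But at the root $p_0=-us/(2\rho q)<0$ of $Q$, its value is

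$$
qp_0\big(Us-\rho W(p_0)\big)=qp_0s\Big(1-\rho s+\frac{u\rho\sigma}{q}\Big)<0.\qquad∎
$$

**Lemma 2.** *The functions $A_0$ and $A_1$ are strictly convex on $(0,1]^2$.*

*Proof.* We have $A_0=\frac12(1/s-1/c)+1/(\rho sc)$. The first term has second derivative $s^{-3}-c^{-3}\ge0$. The second is the exponential of the strictly convex function $-\log\rho-\log s-\log c$. The Hessian of $A_1$ is checked in Appendix A. ∎

**Definition 2.** A pair of points $z',z''\in(0,1]^2$ is *mixed* if $X(z')X(z'')<0$. An OSR policy is *mixed* if $(b_1,r_1)$ and $(b_2,r_2)$ form a mixed pair.

In particular, a policy with $b_1=b_2$ and $r_1=r_2$ is never mixed, whatever its routing.

**Theorem 2.** *Let $0<b\le2$ and $0<r<2$. Among OSR policies that are not mixed, $\pi_0$ is optimal if $b\le w(r)$, and $\pi_1$ is optimal if $b\ge w(r)$. Every optimum in this class has $b_1=b_2$ and $r_1=r_2$.*

*Proof.* If a policy has finite cost and is not mixed, both its rate points lie in one $\mathcal C_i$. By Lemmas 1 and 2,

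$$
J_c\ge\tfrac12\big[A_i(b_1,r_1)+A_i(b_2,r_2)\big]\ge A_i(b/2,r/2)=J_c(\pi_i).
$$

The second inequality is strict unless the two points coincide. By (9) and (10), $J_c(\pi_1)-J_c(\pi_0)$ has the sign of $w(r)-b$. ∎

The restriction in Theorem 2 cannot be removed, because $\min\{A_0,A_1\}$ has a concave kink along the curve $X=0$.

**Lemma 3.** *We have $\partial_s\Delta\le0$, strictly if $\rho<1$. On $\mathcal C_1$ we also have $\partial_\rho\Delta\ge0$.*

*Proof.* Write

$$
\Delta=q\cdot\frac{\sigma}{U}\cdot\frac1{sE}-\frac{q^2}{2\rho\,cEU}.
$$

The first claim follows from $\partial_s(\sigma/U)=-(1+\rho)/U^2$, $\partial_s(sE)=2-s(1+\rho)\ge0$ and $\partial_s(cEU)<0$. For the second, use (9). The factor $q/(EU)$ is nonnegative and decreasing in $\rho$, while $X$ is increasing in $\rho$ and nonpositive on $\mathcal C_1$. ∎

**Theorem 3.** *Let $0<r<2$ and $b=w(r)$. Some OSR policy with $r_1=r_2=r/2$ is strictly better than both $\pi_0$ and $\pi_1$. Hence no choice of threshold makes [1, Theorem 3] true for this $r$.*

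*Proof.* Consolidate CP 1 at request rate $b/2-\delta$ and split CP 2 at request rate $b/2+\delta$. The cost is

$$
\tfrac12\big[A_0(b/2-\delta,r/2)+A_1(b/2+\delta,r/2)\big].
$$

At $\delta=0$ it equals $J_c(\pi_0)=J_c(\pi_1)$, and its derivative is $\frac12\partial_s\Delta<0$. ∎

The corrected theorem is as follows.

**Theorem 4.** *For each $0<r<2$ there are thresholds $r/2\le w_-(r)<w(r)<w_+(r)<2$ such that, for $0<b\le2$ and among all OSR policies:*

*(i) $\pi_0$ is optimal if and only if $b\le w_-(r)$;*

*(ii) $\pi_1$ is optimal if and only if $b\ge w_+(r)$;*

*(iii) if $w_-(r)<b<w_+(r)$, every optimal policy is mixed, and the minimum is attained by consolidating one CP and splitting the other evenly.*

*Proof.* See Appendix B. ∎

**Remark 1.** The non-oblivious policies of [1] command each CP with probability $r/2$ whenever both ages at the eRRH have reached a cutoff. For cutoff $1$ they are exactly the OSR policies with $r_1=r_2$, so Theorem 3 also refutes [1, Theorem 6] in that degenerate case. We make no claim about larger cutoffs.

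## IV. Numerical Results

Take $r=1/2$ and $b=w(1/2)=1$. By (8), $J_c(\pi_0)=J_c(\pi_1)=6$. Now keep $r_1=r_2=1/4$ and use

$$
(b_1^{(1)},b_1^{(2)})=(0.48,\ 0),\qquad (b_2^{(1)},b_2^{(2)})=(0.26,\ 0.26).
$$

Then

$$
J_c=\frac12\Big(\frac{2825}{456}+\frac{691100}{119327}\Big)=5.9934\ldots<6.
$$

The simulations in [1] use the same routing proportion for both CPs, so they do not include this policy.

As a check on the model, two steps of (7) give

$$
\mathbb E[h(2)]=3-3\rho s+\rho^2s^2-\rho q\sigma s^2+\rho q\big(2-(3-\rho)s\big)p,
$$

which is the polynomial in [1, Appendix C]. For $(b,r)=(1.6,0.4)$ and $(0.4,0.4)$, the better of $\pi_0,\pi_1$ costs $4.82$ and $16.11$ by (8), as simulated in [1]. For $(0.8,0.6)$ and $(1.8,0.6)$ we obtain $6.15$ and $3.11$, whereas [1] lists $3.54$ and $6.21$. The listed $3.54$ is below the bound $1/(2\rho s)\approx4.17$ imposed by the refresh rate.

## V. Conclusions and Future Research

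For two CUs, two eRRHs and two CPs, a triangular linear system, one quadratic polynomial and a convexity check prove the one-threshold rule among OSR policies that are not mixed. Over all OSR policies with $0<r<2$, the rule fails exactly on an open interval around its threshold. We have not found closed forms for the endpoints of this interval. Non-oblivious policies with cutoff at least $2$, collisions and larger networks are not treated here.

## References

[1] X. Chen, K. Li, and K. Yang, "Timely requesting for time-critical content users in decentralized F-RANs," arXiv:2407.02930; accepted in *IEEE Transactions on Networking*, 2025.

[2] J. Selen, Y. Nazarathy, L. L. H. Andrew, and H. L. Vu, "The age of information in gossip networks," arXiv:1310.7919, 2013.

[3] R. D. Yates, "The age of gossip in networks," arXiv:2102.02893, 2021.

[4] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

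[5] P. Kaswan, M. Bastopcu, and S. Ulukus, "Freshness based cache updating in parallel relay networks," arXiv:2105.05237, 2021.

[6] M. Bastopcu, B. Buyukates, and S. Ulukus, "Gossiping with binary freshness metric," arXiv:2107.14218, 2021.

[7] Y. Zhuang, K. Yang, and X. Chen, "Adaptive requesting in decentralized edge networks via non-stationary bandits," arXiv:2601.08760, 2026.

## Appendix A: Proof of Lemma 2 for $A_1$

Write $G=G_1$, and let subscripts $s,\rho$ denote partial derivatives. Put

$$
\varepsilon=\frac1E,\quad \tau=\frac\rho U,\quad \bar\varepsilon=1-\varepsilon,\quad\bar\tau=1-\tau,\quad \eta=2\varepsilon-1=\frac{\varepsilon s(1+\rho)}2,\quad\theta=\frac{\rho}{1+\rho}.
$$

Since $1\le E\le2$, $U\ge1+\rho$ and $U^2\ge4u$,

$$
\tfrac12\le\varepsilon\le1,\qquad 0\le\eta\le1,\qquad \tau\le\theta\le\tfrac12,\qquad \frac\tau U\le\frac1{4c}\le\frac14.\tag{11}
$$

Direct differentiation gives

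$$
\begin{gathered}
s\varepsilon_s=\varepsilon\eta,\quad \rho\varepsilon_\rho=\theta\varepsilon\eta,\quad s^2\varepsilon_{ss}=2\varepsilon\eta^2,\quad s\rho\varepsilon_{s\rho}=\theta\varepsilon\eta(1+2\eta),\quad\varepsilon_{\rho\rho}\ge0,\\
\tau_s=\tau^2,\quad\rho\tau_\rho=\tau/U,\quad\tau_{ss}=2\tau^3,\quad\rho\tau_{s\rho}=2\tau^2/U,\quad\rho^2\tau_{\rho\rho}=-2\tau u/U^2.
\end{gathered}
$$

As $G=1-\bar\varepsilon\bar\tau$, we obtain $\frac12\le G\le1$, $G_s\ge0$, $G_\rho\ge0$, and

$$
G-sG_s=\tau+\tfrac12\bar\tau(1-\eta^2)-\bar\varepsilon s\tau^2,\tag{12}
$$

$$
\tfrac12s^2G_{ss}=\varepsilon\eta(\bar\tau\eta-s\tau^2)+\bar\varepsilon s^2\tau^3,\tag{13}
$$

$$
G-\rho G_\rho=\varepsilon(1-\bar\tau\theta\eta)+\bar\varepsilon\tau u/U,\tag{14}
$$

$$
\tfrac12\rho^2G_{\rho\rho}\ge-\bar\varepsilon\tau u/U^2-\theta\varepsilon\eta\tau/U,\tag{15}
$$

$$
s\rho G_{s\rho}-\rho G_\rho=2\bar\tau\theta\varepsilon\eta^2-\bar\varepsilon(1-2s\tau)\tau/U-\varepsilon\eta\tau/U-\theta\varepsilon\eta s\tau^2.\tag{16}
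$$

Let $H=\rho s\,\mathrm{diag}(s,\rho)\,\nabla^2A_1\,\mathrm{diag}(s,\rho)$. By (8),

$$
\begin{aligned}
H_{11}&=2\rho+2q\big(G-sG_s+\tfrac12s^2G_{ss}\big),\\
H_{22}&=2(G-\rho G_\rho)+q\rho^2G_{\rho\rho},\\
H_{12}&=G-sG_s+q(s\rho G_{s\rho}-\rho G_\rho).
\end{aligned}
$$

We bound these entries using (11).

- The sum of (12) and (13) is at least $\tau+\frac12\bar\tau(1+\eta^3)-(\bar\varepsilon+\varepsilon\eta)\tau^2\ge\tau+\frac12\bar\tau-\tau^2\ge\frac12$. Hence $H_{11}\ge1$.
- By (14) and (15), $H_{22}\ge2\varepsilon(1-\theta\eta)\ge(1+\eta)(1-\eta/2)\ge1$.
- Expand $H_{12}$ by (12) and (16). Since $q\theta\le\frac14$, its positive terms total at most $\tau+\frac12\bar\tau\le\frac34$. Its four negative terms total at most $\frac18+\frac18+\frac14+\frac18$ in absolute value. Hence $|H_{12}|\le\frac34$.

Thus $H$, and with it $\nabla^2A_1$, is positive definite. ∎

## Appendix B: Proof of Theorem 4

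We show that optimality of $\pi_0$ persists as $b$ decreases, and that optimality of $\pi_1$ persists as $b$ increases. We use Dini's monotonicity criterion: a continuous function on an interval is nondecreasing if one fixed Dini derivative is nonnegative at every interior point.

Fix $r$, and let $a=\min\{A_0,A_1\}$ and $z=(b/2,r/2)$. By Lemma 1, twice the optimal cost is

$$
V(b)=\min\{a(z')+a(z''):\ z',z''\in(0,1]^2,\ z'+z''=(b,r)\}.
$$

The function $a$ is continuous and at least $1/(2\rho s)$, so the minimum is attained and $V$ is continuous on $(0,2]$. By Theorem 2, an optimal pair is either $(z,z)$ or mixed. Part (iii) therefore follows from (i), (ii) and Lemma 1.

Put $P_i=-\partial_sA_i$ and $R_i=-\partial_\rho A_i$. Lemma 3 says that $P_1\ge P_0$ everywhere and that $R_1\le R_0$ on $\mathcal C_1$. Explicitly,

$$
R_0=\frac1{\rho^2sc},\qquad P_0=\alpha(\sigma)+\frac{\beta(\sigma)}{\rho},\tag{17}
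$$

where $\alpha=1+3\sigma^2+\cdots$ and $\beta=2\sigma+4\sigma^3+\cdots$ are the even and odd parts of $(1-\sigma)^{-2}$. We also note that

$$
\rho\sigma\le\frac{qs}{2c}\le qs,\quad\text{and hence}\quad\rho\le s,\qquad\text{on }\mathcal C_1.\tag{18}
$$

**Lemma 4.** *Let $z_0=(s_0,\rho_0)$ and $z_1=(s_1,\rho_1)$ be an optimal pair with $X(z_0)>0>X(z_1)$. Then $s_0\le s_1\le2s_0$ and $\rho_1\le\rho_0\le2\rho_1$.*

*Proof.* The pair minimizes $A_0(z_0)+A_1(z_1)$, and a small transfer from a larger rate to a smaller one is feasible. So if the request rates differ, the point with the larger one has at least as large a value of $P_i(z_i)$. The same holds for the command rates and $R_i(z_i)$.

If $s_1<s_0$, the monotonicity of $X$ forces $\rho_1<\rho_0$. Then $P_1(z_1)\ge P_0(z_1)>P_0(z_0)$ by (17), a contradiction. So $s_1\ge s_0$. If $\rho_1>\rho_0$, then $R_1(z_1)\le R_0(z_1)<R_0(z_0)$, again a contradiction.

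Now let $\mu=s_1/s_0\ge1$ and $\nu=\rho_0/\rho_1\ge1$. By (8), (14) and (17),

$$
\begin{aligned}
\rho s^2P_1&=\rho+q(G-sG_s)\le1,&\qquad \rho s^2P_0&=\tfrac12\big(1+\rho-qs^2/c^2\big),\\
\rho^2sR_0&=1/c\le1,&\qquad \rho^2sR_1&=G-q\rho G_\rho\ge\varepsilon(1-\eta/2)\ge\tfrac12.
\end{aligned}
$$

On $\mathcal C_0$ we have $qs^2/c^2\le2\rho\sigma s/c\le\rho$, so $\rho s^2P_0\ge\frac12$ there. If $\mu>1$, then $P_0(z_0)\le P_1(z_1)$ gives $\mu^2\le2\nu$. If $\nu>1$, then $R_1(z_1)\le R_0(z_0)$ gives $\nu^2\le2\mu$. Hence $\max\{\mu,\nu\}\le2$. ∎

**Lemma 5.** *The function $\kappa=G_s/\rho$ is nondecreasing in $s$ and nonincreasing in $\rho$. On $\mathcal C_1$ it satisfies $\kappa\le1/(2\rho c^2)$.*

*Proof.* By (11), $\bar\tau\eta\ge s(1+\rho)/8\ge s\rho/4\ge s\tau^2$. So $G_{ss}\ge0$ by (13).

Since $\bar\tau(1+\rho)=1+\rho\sigma\tau$,

$$
G_s=\tfrac12\varepsilon^2(1+\rho\sigma\tau)+\bar\varepsilon\tau^2,\qquad \kappa=\frac{\varepsilon^2}{2\rho}+\frac{\sigma\varepsilon^2\tau}{2}+\frac{\bar\varepsilon\rho}{U^2}.
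$$

Differentiate in $\rho$, using $\varepsilon_\rho=\varepsilon^2s/2$ and $E-s\rho=2\sigma+\frac32qs$, and discard the negative term containing $\bar\varepsilon_\rho$:

$$
\rho^2\kappa_\rho\le-\varepsilon^3\big(\sigma+\tfrac34qs\big)+\tfrac12\sigma\varepsilon^2\tau(\rho^2s\varepsilon+\tau)+\frac{\bar\varepsilon\rho^2(1-u)}{U^3}.
$$

The second term is at most $\varepsilon^3\sigma/2$, because $\tau\le\frac12\le\varepsilon$. The third is at most $q/16\le\varepsilon^3q/2$, because $1-u\le q$ and $\rho^2/(1+\rho)^3\le\frac18$. Thus $\rho^2\kappa_\rho\le\frac12\varepsilon^3(q-\sigma-qs)\le0$.

Finally let $\xi=qs/(2c)$, so that $E=c(1+\xi)$ and $E-1=\sigma+c\xi$. On $\mathcal C_1$, (18) gives $\rho\sigma\le\xi$ and $u\le sc\le1$. Using $\tau^2\le\rho/(4c)$,

$$
2E^2G_s=1+\rho\sigma\tau+2\tau^2E(E-1)\le1+\xi+\tfrac12(1+\xi)(\rho\sigma+u\xi)\le(1+\xi)^2.
$$

This is the stated bound. ∎

**Step 1: the lower threshold.** Let $\Psi_0(b)=V(b)-2A_0(z)\le0$. For $\lambda>1$, (17) gives

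$$
\{P_0\le\lambda\}=\{\alpha<\lambda,\ \rho\ge\beta/(\lambda-\alpha)\}.
$$

This set is convex, because $\beta$ and $1/(\lambda-\alpha)$ are nonnegative, increasing and convex in $\sigma$.

For $b<2$, it follows that one point $z'$ of an optimal pair has $P_0(z')\ge P_0(z)>1$. Its request rate is below $1$, since $P_0=1$ at $s=1$. Assigning any extra request rate to $z'$ and using $P_1\ge P_0$, we see that the upper right Dini derivative of $V$ is at most

$$
-P_0(z')\le-P_0(z)=\frac{d}{db}\,2A_0(z).
$$

So $\Psi_0$ is nonincreasing.

By Lemma 4 and (18), a mixed optimum requires $r/3\le\rho_1\le s_1\le2b/3$. For $b<r/2$ the optimum is therefore $(z,z)$, and $z\notin\mathcal C_1$ by (18), so $\Psi_0(b)=0$. Theorem 3 gives $\Psi_0(w(r))<0$. Hence the zero set of $\Psi_0$ is $(0,w_-]$ with $r/2\le w_-<w(r)$. This proves (i).

**Step 2: the upper threshold.** Let $\Psi_1(b)=b\,[V(b)-2A_1(z)]\le0$. We claim that its lower left Dini derivative is nonnegative at every $b>w(r)$. Here $z=(s,\rho)\in\mathcal C_1$. If $(z,z)$ is optimal, then $\Psi_1(b)=0$ and the claim is immediate.

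Otherwise take a mixed optimal pair as in Lemma 4. For $0<\lambda\le1$,

$$
\frac{\Psi_1(\lambda b)}{b}\le\psi(\lambda):=\lambda\big[A_0(\lambda s_0,\rho_0)+A_1(\lambda s_1,\rho_1)-2A_1(\lambda s,\rho)\big],
$$

with equality at $\lambda=1$. It suffices to show that $\psi'(1)\ge0$. With $q_i=1-\rho_i$ and $c_0=2-s_0$, formula (8) gives

$$
\psi'(1)=\frac{q_0}{\rho_0c_0^2}+q_1\kappa(z_1)-2q\,\kappa(z).
$$

Lemmas 4 and 5 give $\kappa(z_1)\ge\kappa(z)$. Lemma 4 also gives $\rho_0\le\frac43\rho$ and $s_0\ge\frac23s$, and $s_1\le1$ gives $s_0\ge2s-1$. Averaging the last two bounds with weights $\frac35,\frac25$ yields $c_0\le\frac65c$. Therefore

$$
\frac1{\rho_0c_0^2}\ge\frac{25}{48\,\rho c^2}\ge\frac1{2\rho c^2}\ge\kappa(z).
$$

Since $q_0+q_1=2q$, the claim follows. So $\Psi_1$ is nondecreasing on $[w(r),2]$.

By (9) and Theorem 3, $\Psi_1<0$ on $(0,w(r)]$. At $b=2$ both request rates equal $1$, so no pair is mixed. Thus $(z,z)$ is the only optimum and $\Psi_1(2)=0$. Hence the zero set of $\Psi_1$ is $[w_+,2]$ with $w_+>w(r)$.

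If $w_+=2$, there are mixed optimal pairs as $b\uparrow2$. Then $s_0\to1$, and $X(z_0)>0$ forces $\rho_0\to1$, while $\rho_1\ge\rho_0/2$. By continuity, the limiting pair is optimal at $b=2$. It has $\rho_0=1\ne r/2$, a contradiction. So $w_+<2$, which completes the proof of (ii). ∎
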